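\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The adaptive query complexity of detecting any block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many adaptive edge queries does it take to tell a graph with hidden structure from $G(n,1/2)$? R\'acz and Schiffer answered this for a planted clique and asked about other planted structures. We determine the exponent for all stochastic block models at once. The blocks may have arbitrary sizes, their number may grow subexponentially, and the edge probabilities may deviate from $1/2$ in either direction and by arbitrarily small amounts.

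Specifically, let the edge probabilities be $(1+W)/2$, and let $\omega$ be the $L^2$ norm of the row means of $W$ plus the operator norm of the entrywise square of $W$. In a large graph the query complexity is $\omega^{-2+o(1)}$, up to factors polylogarithmic in the number of blocks. The lower bound holds for every adaptive algorithm, while the upper bound is attained by one fixed pattern of queries. Adaptivity, which can save an almost quadratic factor in graph property testing, therefore never changes the exponent here. The proof develops a truncated second moment method for adaptive algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

R\'acz and Schiffer~\cite{RS} showed that about $n^2/k^2$ edge queries are necessary and sufficient to detect a clique of size $k$ planted in $G(n,1/2)$. Their lower bound allows adaptive queries, yet their algorithm chooses all its queries in advance. The lower bound rests on a special feature of the clique: an algorithm with a smaller budget never hits a planted edge. For most planted structures this is far from true. If a graph consists of two faint communities, then every query carries some signal, and an adaptive algorithm might hope to steer towards the pairs where the signal accumulates.

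We show that such steering never improves the exponent, and we give a formula for the exponent.

A \emph{block model} consists of a set $\Omega$ of $N$ labels, a probability measure $\mu$ on $\Omega$ with full support, and a symmetric function $W:\Omega^2\to[-1,1]$. The random graph $G(n,W)$ is obtained by giving the vertices independent hidden labels $x_v\sim\mu$ and then joining each pair $uv$ independently with probability $(1+W(x_u,x_v))/2$. We test
\begin{equation}\label{eq:hyp}
 H_0: G\sim G(n,1/2) \qquad\text{against}\qquad H_1: G\sim G(n,W).
\end{equation}
An algorithm $A$ knows the model, may be randomized, and has unlimited computing power. It sees $G$ only by asking, for $q$ pairs of vertices, whether they are edges. It is \emph{adaptive} if each pair may depend on the earlier answers. Its risk $R(A)$ is the sum of its error probabilities under $H_0$ and $H_1$.

Write $\E_y$ for the average over $y\sim\mu$, and put
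\[
 \bar W(x):=\E_y W(x,y),\qquad S(x,y):=W(x,y)^2,\qquad (Sf)(x):=\E_y S(x,y)f(y).
\]
The query complexity is governed by the single number
\[
 \omega(W):=\|\bar W\|_{L^2(\mu)}+\|S\|_{L^2(\mu)\to L^2(\mu)}.
\]
Logarithms are to base $2$.

\begin{theorem}[Detecting a block model]\label{thm:main}
Consider the problem~\eqref{eq:hyp} and let $\omega\to0$. The following hold uniformly over $n$ and over all block models.
\begin{enumerate}[(a)]
\item For every $\eps>0$ there is a constant $C_\eps$ with the following property. If $\omega(W)\le\omega$, then every algorithm that makes at most
\[
 \omega^{-2+\eps}\big/\log^{C_\eps}(2N)
\]
adaptive edge queries has risk at least $1-o(1)$.
\item Let $Q:=C\omega^{-2}\log^4(2N/\omega)$, where $C$ is a large absolute constant, and let $n\ge 2Q$. If $\omega(W)\ge\omega$, then there is an algorithm with risk $o(1)$ that makes $O(Q\log Q)$ nonadaptive queries. The queried pairs depend only on $Q$.
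\end{enumerate}
\end{theorem}

Part (a) is the main contribution. The two parts together give a general way to remove adaptivity.

\begin{corollary}[Adaptivity does not help]\label{cor:adapt}
Let $q\to\infty$, let $\log N\le q^{o(1)}$, and let $n\ge q^{1+c}$ for a constant $c>0$. If some adaptive algorithm with $q$ queries has risk at most $1-c$, then some nonadaptive algorithm with $q^{1+o(1)}$ queries has risk $o(1)$.
\end{corollary}

To see this, take $\omega=q^{-1/2-\delta}$ for a small constant $\delta>0$. Part (a) forces $\omega(W)>\omega$, so part (b) applies. The general simulation of Goldreich and Trevisan~\cite{GT} would give $O(q^2)$ queries in place of $q^{1+o(1)}$.

The phase diagram of any particular family now follows by computing two norms. Say that the \emph{threshold} of a family is $T$ if, as $T\to\infty$ with $n\ge T^2$ and $\log N\le T^{o(1)}$, for every $\eps>0$ the optimal risk is $1-o(1)$ with $T^{1-\eps}$ adaptive queries and $o(1)$ with $T^{1+\eps}$ nonadaptive queries.

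\begin{corollary}[Phase diagrams]\label{cor:phase}\leavevmode
\begin{enumerate}[(a)]
\item \emph{Any planted graph.} Let $W$ be the adjacency matrix of a graph $H$ on $N$ vertices, isolated vertices allowed, and let $\mu$ be uniform. The threshold is $N^2/\lambda_1(H)^2$, where $\lambda_1(H)$ is the spectral radius.
\item \emph{One dense community.} Let $W=\lambda$ on $X\times X$ and $W=0$ elsewhere, where $\mu(X)=\rho$. The threshold is $\min\{\lambda^{-2}\rho^{-3},\lambda^{-4}\rho^{-2}\}$.
\item \emph{Communities that leave the degrees unchanged.} Let $X$ consist of $r\ge2$ labels of mass $\rho/r$ each. Let $W(x,y)=\lambda(\ind\{x=y\}-1/r)$ on $X\times X$ and $W=0$ elsewhere. For either sign of $\lambda$, the threshold is $r^2\lambda^{-4}\rho^{-2}$.
\end{enumerate}
\end{corollary}

Indeed, $\omega(W)$ lies between $\lambda_1(H)/N$ and $2\lambda_1(H)/N$ in (a), equals $|\lambda|\rho^{3/2}+\lambda^2\rho$ in (b), and equals $\lambda^2\rho(r-1)/r^2$ in (c). Part (a) says that for a planted blow-up of a general graph, the spectral radius takes over the role of the clique size in the formula $n^2/k^2$.

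The theorem has three limitations, each of which leaves a question open. First, the factors $\log N$ make it silent about models with $2^{q^{c}}$ labels. Does Corollary~\ref{cor:adapt} hold for every graphon? Second, our labels are independent, and part (b) needs enough vertices to run its tests. We do not treat the planting of exactly one copy of a given $n$-vertex graph. Third, can the loss $\omega^{\eps}$ in part (a) be made polylogarithmic?

The introduction ends with motivation and related work. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}(b), and Section~\ref{sec:lb} proves Theorem~\ref{thm:main}(a).

\subsection{Motivation}

Suppose that each pairwise measurement in a network is expensive, and that we want to know whether the network has any latent structure. Sequential designs are slow, since they cannot be run in parallel. A design tuned to one alternative may also be poor against another. Theorem~\ref{thm:main} shows that, at the level of exponents, neither is needed. One design, fixed before the alternative is named, competes with the best sequential design for each block model.

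There is also a methodological reason. Most lower bounds for planted problems come from a truncated second moment calculation, which requires the set of observed pairs to be independent of the answers. Section~\ref{sec:lb} removes this requirement.

\subsection{Related work}

The query model was used by Feige, Gamarnik, Neeman, R\'acz, and Tetali~\cite{FGNRT} to study cliques in $G(n,1/2)$, and was brought to the planted clique problem in~\cite{RS}. Rashtchian, Woodruff, Ye, and Zhu~\cite{RWYZ} gave a proof of the planted clique lower bound through communication complexity. Huleihel, Mazumdar, and Pal~\cite{HMP} treated one planted dense subgraph with fixed edge densities, including the logarithmic factors.

The closest work in scope is that of Huleihel~\cite{Hul}. He considers one planted copy of an arbitrary graph under \emph{nonadaptive} queries, and obtains matching bounds for several families. For faint signals, He~\cite{He} recently proved that testing the maximum cut of a dense graph takes $\Theta(\eps^{-4})$ nonadaptive queries, and gave an adaptive lower bound with exponent $3$. The case $r=2$, $\rho=1$, $\lambda<0$ of Corollary~\ref{cor:phase}(c) shows that estimating the maximum cut to within $\eps n^2$ takes at least $\eps^{-4+o(1)}$ adaptive queries. Computationally bounded algorithms, which we do not consider, are studied in~\cite{MAC,MVW}.

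In property testing of dense graphs, adaptivity does help in general. Gonen and Ron~\cite{GR} found a polynomial gap, and Goldreich and Wigderson~\cite{GW} showed that the quadratic simulation of~\cite{GT} is almost tight. So Corollary~\ref{cor:adapt} cannot follow from vertex symmetry alone.

Several of our ingredients are classical. The tests in Section~\ref{sec:alg} are weighted versions of the degree and scan tests in~\cite{Kuc,RS,MAC,HMP,Hul}. Truncating a second moment is standard for dense subgraphs and submatrices~\cite{ACV,BI}. We also use the Efron--Stein decomposition~\cite{ES} and Bonami's two-point inequality~\cite{Bon}, and the final count is in the spirit of a cluster expansion.

\section{Algorithms}\label{sec:alg}

Fix two disjoint lists of $\lfloor Q\rfloor$ vertices, called rows and columns. Query row $i$ against column $j$ whenever $ij\le Q$. This takes $O(Q\log Q)$ queries and reveals an $a\times b$ rectangle for all $a,b$ with $ab\le Q$. Record the answers as $\xi_{uv}=1$ for an edge and $\xi_{uv}=-1$ for a non-edge. Under $H_1$, given the labels, they are independent with means $W(x_u,x_v)$.

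Let $\ell:=\log(2N/\omega)$. One of the two terms in $\omega(W)$ is at least $\omega/2$, and we give a test for each case. Each test reads a single rectangle, so it really needs only $a+b$ vertices.

\subsection{Detecting unusual degrees}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) when $\|\bar W\|\ge\omega/2$]
Labels with $|\bar W|\le\omega/4$ contribute at most $\omega^2/16$ to $\|\bar W\|^2$. Splitting the others dyadically, we find $\delta\le1$ such that $p:=\mu(|\bar W|\ge\delta)$ satisfies $p\delta^2=\Omega(\omega^2/\ell)$. Take $a=\lceil\ell/p\rceil$ and $b=\lceil C'\ell/\delta^2\rceil$, with $C'$ a large constant. Then $ab\le Q$. Accept $H_1$ if some row has average at least $\delta/2$ in absolute value.

Under $H_0$, Hoeffding's inequality bounds the error by $2a e^{-b\delta^2/8}=o(1)$, since $\log a=O(\ell)$. Under $H_1$, with probability at least $1-e^{-\ell}$ some row $u$ has $|\bar W(x_u)|\ge\delta$. Given the row labels, its entries are independent with mean $\bar W(x_u)$, so it passes the test with probability $1-o(1)$.
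\end{proof}

\subsection{Detecting a pattern that is too good to be chance}

The second test looks for vertices whose labels explain the answers better than a union bound allows.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) when $\|S\|\ge\omega/2$]
Let $f\ge0$ be a unit eigenvector of $S$ with eigenvalue $\|S\|$. Then $f\le1/\|S\|$ pointwise, and $g:=f\ind\{f\ge1/10\}$ satisfies $\langle g,Sg\rangle\ge\|S\|/2$. The function $g$ has $O(\ell)$ dyadic level sets. By the Cauchy--Schwarz inequality, two of them, $X$ and $Y$ (possibly equal), satisfy
\[
 t:=\langle\ind_X,S\ind_Y\rangle=\Omega\big(\omega\sqrt{\mu(X)\mu(Y)}/\ell\big).
\]
Let $\Lambda=C'\ell$, $a=\lceil\Lambda\mu(Y)/t\rceil$ and $b=\lceil\Lambda\mu(X)/t\rceil$. Then $ab\le Q$.

Starting from $X'=X$ and $Y'=Y$, repeatedly delete from $X'$ any $x$ with $(S\ind_{Y'})(x)<t/(4\mu(X))$, and from $Y'$ any $y$ with $(S\ind_{X'})(y)<t/(4\mu(Y))$. This lowers $\langle\ind_{X'},S\ind_{Y'}\rangle$ by at most $t/2$ in total. So it ends with nonempty sets such that $S\ind_{Y'}\ge\Lambda/(4b)$ on $X'$ and $S\ind_{X'}\ge\Lambda/(4a)$ on $Y'$. In particular $\mu(X')\ge\Lambda/(4a)$.

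Accept $H_1$ if there are nonempty sets $A$ of rows and $B$ of columns, and labels $y_v$ for their members, such that
\[
 \mathcal E:=\sum_{u\in A,\,v\in B}S(y_u,y_v)\ge\frac{\Lambda}{16}(|A|+|B|)
 \qquad\text{and}\qquad
 \sum_{u\in A,\,v\in B}\xi_{uv}W(y_u,y_v)\ge\frac{\mathcal E}{2}.
\]
Under $H_0$ a given choice passes with probability at most $e^{-\mathcal E/8}$. Hence the error is at most $\sum_{j\ge2}((a+b)N)^je^{-\Lambda j/128}=o(1)$.

Under $H_1$, let $A$ and $B$ be the rows and columns with labels in $X'$ and $Y'$, and use the true labels. With probability $1-o(1)$ the set $A$ is nonempty. By a Chernoff bound, except with probability $(a+b)e^{-\Lambda/32}$, every vertex of $A\cup B$ contributes at least $\Lambda/8$ to $\mathcal E$. This gives the first condition. Given the labels, the second fails with probability at most $e^{-\mathcal E/8}=o(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

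The second moment of the likelihood ratio can be huge, because of rare labelings. We therefore pass to a variant problem in which a vertex falls silent when it meets too much signal. We then bound the second moment in the variant by a sum of positive terms that depends only on which pairs were queried, and in what order. Adaptivity costs only a polylogarithmic factor per edge in each term. Finally we bound this sum for every sequence of queries.

We may assume that the algorithm is deterministic and makes exactly $q$ distinct queries. Naming the vertices in order of first appearance, we may also assume that they lie in $V=[2q]$.

Fix an integer $\kappa\ge16$ and let $q\to\infty$. Put $m:=\lceil\log^2(qN)\rceil$. Throughout, $C$ denotes a constant depending only on $\kappa$, and $K$ denotes a quantity bounded by $m^{C}$. Both may change from line to line. Set
\begin{equation}\label{eq:param}
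 L:=q^{1/\kappa}m^{C_1},\qquad \theta:=\lceil L^8\rceil,\qquad \eta:=L^{-13},\qquad \omega:=\eta/\sqrt q,
\end{equation}
where $C_1=C_1(\kappa)$ is large enough that $L$ exceeds each $K$ below. We assume that $\omega(W)\le\omega$ and show that the risk is $1-o(1)$.

We first sort the labels by how much signal they carry. Write $\bar S(x):=\E_yS(x,y)$.

\begin{lemma}[Ranks]\label{lem:rank}
Each label $x$ can be given a \emph{rank} $a(x)\in[1,4/\omega]$, a power of two, so that for all $x$ and $a$,
\[
 \mu(a(y)=a)\le\frac{16}{a^2},\quad
 \E_y\big[S(x,y)\ind\{a(y)=a\}\big]\le\frac{4\omega a(x)}{a},\quad
 \bar S(x)\le4\omega a(x),\quad |\bar W(x)|\le2\omega a(x).
\]
Moreover, $\tau(x):=(\omega a(x)/4)^2\le1$ has mean at most $\omega^2$.
\end{lemma}

\begin{proof}
Let $\psi_0=1+|\bar W|/\omega$ and $\psi=\sum_{j\ge0}(S/2\omega)^j\psi_0$. Then $\|\psi\|\le4$, $\psi\ge\psi_0\ge1$ and $S\psi\le2\omega\psi$. Also $\psi=\psi_0+S\psi/(2\omega)\le4/\omega$, because $S\psi\le\|\psi\|$. Let $a(x)$ be the largest power of two not exceeding $\psi(x)$. The claims follow from $a\le\psi<2a$ and Markov's inequality.
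\end{proof}

Let $d_v$ be the total number of queries at $v$. When $uv$ is queried, let $\Delta_u$ and $\Delta_v$ be the numbers of queries at $u$ and $v$ so far, including this one. The \emph{tail} of the query is the endpoint with the smaller value of $a(x_\cdot)^2\Delta_\cdot$, with ties broken by name. For a vertex $z$ of rank $a_z$ and any rank $a$,
\begin{equation}\label{eq:tail}
 \#\{v:\ zv\text{ is queried, and $z$ is its tail if $v$ has rank }a\}\le2\sqrt q\,a/a_z.
\end{equation}
Indeed, the $j$th such vertex has $d_v\ge j a_z^2/a^2$, while $\sum_vd_v=2q$.

\paragraph{The variant problem.}
Besides its label, each vertex has a hidden \emph{global counter} $g_v$ and a hidden \emph{local counter} $c_v$. Counters start at $0$. A counter that reaches $\kappa+1$ has \emph{overflowed} and stays there. A query $uv$ is processed in the following steps, in order, using fresh hidden randomness.
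\begin{itemize}
\item \textbf{Global steps.} For each $s\in\{u,v\}$ and each $z\in V$, do the following $\theta$ times: if $g_s\le\kappa$, increase $g_z$ by one with probability $\tau(x_s)$.
\item \textbf{Local step.} If $g_u,g_v\le\kappa$, increase the local counter of the tail by one with probability $r_{uv}:=\min\{1,16mS(x_u,x_v)\}$.
\item \textbf{Answer step.} Return $\xi\in\{\pm1\}$ with mean $W(x_u,x_v)\ind\{c_u,c_v,g_u,g_v\le\kappa\}$.
\end{itemize}
The local counters suppress dense clusters of informative pairs. The global counters suppress an excess of heavily queried vertices of high rank. Write $\wt\p_1$ for the law of this process, and $\E_0$ for expectation under $H_0$, where the answers are independent uniform signs. Let $Z$ be the likelihood ratio of the $q$ answers under $\wt\p_1$ with respect to $H_0$.

\begin{lemma}[Reduction]\label{lem:red}
$R(A)\ge1-\sqrt{\E_0Z^2-1}-\wt\p_1(\text{some counter overflows})$.
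\end{lemma}

\begin{proof}
The variant and $H_1$ can be coupled to give the same answers until a counter overflows. The total variation distance between the answers under $\wt\p_1$ and under $H_0$ is at most $\E_0|Z-1|$.
\end{proof}

\paragraph{States and moves.}
Number all the steps consecutively. Let $\nu_i$ be the unnormalized posterior on labels and counters after step $i$. That is, $\nu_0$ is the prior, a counter step applies its Markov kernel, and an answer $\xi$ multiplies the measure by $1+\xi W(x_u,x_v)\ind\{c_u,c_v,g_u,g_v\le\kappa\}$. The final total mass is $Z$.

A \emph{state} $\sigma$ gives each vertex one of three statuses.
\begin{itemize}
\item A \emph{free} vertex is unconstrained.
\item An \emph{open} vertex has a constraint $g_v\le j_v$, where $j_v\le\kappa$.
\item A \emph{pinned} vertex has such a constraint, a prescribed label, and a constraint $c_v\in I_v$, where $I_v\subseteq\{0,\dots,\kappa+1\}$ is an interval.
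\end{itemize}
Let $O$ be the set of open vertices. For $x_O\in\Omega^O$, take the $\nu_i$-mass of the event that all constraints and prescribed labels hold and that the open vertices have labels $x_O$. Divide it by $\prod\mu(x_v)$, taken over all open and pinned vertices. Center the resulting function in each of its variables, that is, apply $\prod_{v\in O}(\mathrm{Id}-\E_{x_v})$. Call the result $F_i(\sigma)\in L^2(\mu^O)$, and let
\[
 U_i(\sigma):=\|F_i(\sigma)\|^2.
\]
For the state $\varnothing$ in which all vertices are free, the final value of $U$ is $Z^2$. Also $U_0(\sigma)=1$ if $\sigma$ has no open vertex and its constraints allow all counters to be zero. Otherwise $U_0(\sigma)=0$.

We bound $U_i(\sigma)$ using states at time $i-1$, reached from $\sigma$ by weighted \emph{moves}. To \emph{stay} is to leave $\sigma$ alone. To \emph{shift} a counter is to replace its constraint by the preimage under one increase. To \emph{restrict} $v$ is to remove $\kappa+1$ from $I_v$. A vertex that stops being free gets $j_v=\kappa$. When a vertex is pinned, there is one move for each label $y$, its weight is multiplied by $\mu(y)$, and $I_v$ starts as the full interval. To make $v$ \emph{dead} is to pin it with $I_v=\{\kappa+1\}$ instead.

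If a counter step cannot affect a counter constrained by $\sigma$, the only move is to stay, with weight $1$. Otherwise it can affect exactly one such counter. Its \emph{sender} is $s$ in a global step, and the endpoint that does not own this counter in a local step. Let $p$ be the probability of an increase, as a function of the sender's label, when the global counters of the endpoints have not overflowed. Let $\bar p$ be its mean. The moves and their weights are as follows.
\begin{itemize}
\item[(C1)] \emph{Sender pinned.} Stay, weight $1-p$; or shift, weight $p$. If the shift changes nothing, these count as a single stay of weight $1$.
\item[(C2)] \emph{Sender free.} Stay, weight $1+\bar p$; or pin the sender, with or without a shift, weight $4p$ each.
\item[(C3)] \emph{Sender open.} Stay, weight $1$; or pin the sender and shift, weight $2p$; or pin it without a shift, weight $2\bar p$.
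\end{itemize}
In the answer step for $uv$ we may stay, with weight $1$, or make one of the following moves. In each of them, endpoints that were open are pinned, and endpoints that were not free are restricted.
\begin{itemize}
\item[(A1)] \emph{Neither endpoint free.} The weight is $2mS(x_u,x_v)$.
\item[(A2)] \emph{Only $v$ free.} Make $v$ open or dead, weight $Cm\bar S(x_u)$; or pin $v$, weight $Cm\bar W(x_u)^2$.
\item[(A3)] \emph{Both free.} Make each of them open or dead, weight $Cm\omega$; or pin both, each with the full interval or with $\{\kappa+1\}$, weight $Cm\omega^2$.
\end{itemize}
We call the second alternatives in (A2) and (A3) \emph{mean moves}. Vertices pinned by a mean move are never called dead.

\begin{lemma}[One step]\label{lem:step}
Given the answers before step $i$,
\[
 \E_0\big[U_i(\sigma)^m\,\big|\,\text{past}\big]^{1/m}\le\sum_{\text{moves }\sigma\to\sigma'}\text{weight}\cdot U_{i-1}(\sigma').
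\]
\end{lemma}

\begin{proof}
A step involves only the labels of the queried pair, so it commutes with centering in the other variables. Write $F=F_{i-1}(\sigma)$ and $F'=F_i(\sigma)$. Let $f(y)$ be the vector at time $i-1$ with the vertex under discussion pinned at $y$. A superscript minus denotes a shift.

In (C1) we have $F'=(1-p)F+pF^-$, and the claim is convexity. In (C2) we have $F'=F+\E_y[p(f^--f)]$. By Cauchy--Schwarz,
\[
 \|F'\|^2\le(1+\bar p)\big(\|F\|^2+\E_y[p\|f^--f\|^2]\big),
\]
which suffices. In (C3), $F'$ is the centering of $(1-p)f+pf^-$. A variance is at most the mean square distance from any fixed vector. Using the vector $\E f$ and convexity,
\[
 \|F'\|^2\le\E_y\big\|(1-p)(f-\E f)+p(f^--\E f)\big\|^2
 \le\|F\|^2+2\E_y[p\|f^-\|^2]+2\bar p\,\E_y\|f\|^2 .
\]

In an answer step, $F'=F+\xi D$, where $D$ is determined by the past. Bonami's inequality~\cite{Bon} states that $(\E|s+\xi t|^{2m})^{1/m}\le s^2+(2m-1)t^2$ for real $s,t$. Choose $s\pm t=\|F\pm D\|$. Then $s^2+t^2=\|F\|^2+\|D\|^2$ and $|t|\le\|D\|$, so
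\[
 (\E\|F'\|^{2m})^{1/m}\le\|F\|^2+2m\|D\|^2.
\]
Dropping the centering at an open endpoint can only increase $\|D\|$, and it amounts to pinning that endpoint. This gives (A1).

For a free endpoint $v$, write $\ind\{c_v\le\kappa\}=1-\ind\{c_v=\kappa+1\}$. The corresponding vector splits as
\[
 \E f+(f-\E f)-f^{\mathrm{dead}}.
\]
Multiply by $W(x_u,y)$ and average over $y$. The first term has squared norm at most $\bar W(x_u)^2\E\|f\|^2$. By Cauchy--Schwarz, the other two have squared norms at most $\bar S(x_u)\E\|f-\E f\|^2$ and $\bar S(x_u)\E\|f^{\mathrm{dead}}\|^2$. Since $\E\|f-\E f\|^2$ is the value of $U_{i-1}$ with $v$ open, this gives (A2).

If both endpoints are free, split in both variables. For the four terms that contain no mean, Cauchy--Schwarz gives the factor $\E W^2\le\|S\|\le\omega$. For the other five it gives the factor $\|\bar W\|^2\le\omega^2$, after which we drop all averaging and centering. This gives (A3).
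\end{proof}

From now on, double the weight of every move that changes the state. With these weights define
\[
 Y_0:=U_0,\qquad Y_i(\sigma):=\sum_{\text{moves }\sigma\to\sigma'}\text{weight}\cdot Y_{i-1}(\sigma').
\]
The numbers $Y_i(\sigma)$ depend only on the sequence of queried pairs. The next lemma is where adaptivity is paid for.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\rho_i(\sigma):=U_i(\sigma)/Y_i(\sigma)$, with $0/0:=0$. For large $q$, we have $\E_0\rho_i(\sigma)^m\le2$ for all $i$ and $\sigma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step} and induction, $U$ vanishes wherever $Y$ does. The number $Y_i(\sigma)$ is determined by the answers before step $i$. Divide the inequality of Lemma~\ref{lem:step} by it. The right side becomes a convex combination of $\rho_{i-1}(\sigma)$ and of numbers $\rho_{i-1}(\sigma')/2$. Hence
\[
 \E_0\big[\rho_i(\sigma)^m\,\big|\,\text{past}\big]\le\rho_{i-1}(\sigma)^m+2^{-m}\sum_{\sigma'}\rho_{i-1}(\sigma')^m ,
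\]
where we sum over \emph{all} states that differ from $\sigma$ at one or two vertices. This set does not depend on which pair the algorithm chose, and it has at most $C(qN)^2$ members. So $\max_\sigma\E_0\rho_i(\sigma)^m$, which starts at $1$, grows by a factor of at most $1+C(qN)^22^{-m}$ per step. There are at most $Cq^2\theta$ steps, and $m\gg\log(qN\theta)$.
\end{proof}

\paragraph{Counting histories.}
Let $[v,y]$ be the state in which $v$ is pinned at $y$, with $j_v=\kappa$ and the full interval, and all other vertices are free. Let $[v,y]^\dagger$ be the same state with $v$ dead. Write ``end'' for the last step and $t^-$ for the moment just before query $t$.

\begin{lemma}\label{lem:count}
For large $q$ and every sequence $e_1,\dots,e_q$ of distinct pairs,
\[
 Y_{\mathrm{end}}(\varnothing)\le1+2L^{-5},\qquad
 \sum_{t}\sum_{v\in e_t}\E_y\big[\theta\tau(y)Y_{t^-}([v,y])\big]\le2L^{-5},\qquad
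 \sum_{v}\E_yY_{\mathrm{end}}([v,y]^\dagger)\le L^{-5\kappa}.
\]
\end{lemma}

\begin{proof}
Unrolling the recursion writes each sum as a total weight of \emph{histories}. A history is a sequence of moves, running backwards in time to a state with $U_0=1$. Words such as ``earlier'' refer to this backward order when applied to moves. In the second and third sums we include the choice of the initial vertex, the \emph{seed}, in the history.

Every vertex that stops being free is eventually pinned. Let $h\le2q$ be the number of these vertices. A dead vertex needs $\kappa+1$ shifts before its interval contains $0$. These occur in distinct queries, whose other endpoints also belong to the history. So $h\ge\kappa+2$ in the third sum. The only history with $h=0$ has weight $1$. It therefore suffices to show that, in each sum, the histories with a given $h\ge1$ weigh at most $L^{-5h}$ in total.

Call a move \emph{internal} if it changes no status. The seed and the other moves, at most $2h$ in all, form the \emph{skeleton}. Let $a_v$ be the rank of the label at which $v$ is pinned. Count the queries at $v$ whose global steps are all still ahead in the history when $v$ is pinned. Let $D_v$ be this count rounded up to a power of two, or $0$ if the count is $0$. Put
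\[
 w_v:=\omega^2a_v^2D_v .
\]

\medskip\noindent\textbf{Step 1: anchors.}
Some moves pin a vertex $v$ with a weight containing the factor $S(x_v,x_z)$ or $r_{vz}$. These are the moves (A1) with an open endpoint, and the local moves in (C2) and (C3) with weight proportional to $p$. For each of them draw an arrow from $v$ to $z$. If (A1) pins both endpoints, draw only one arrow. All other arrows point to vertices pinned earlier. So the arrows form a forest, in which each dead vertex is a root.

Go through the dead vertices one at a time. For a dead vertex $v$, consider the other endpoints of its $\kappa+1$ shifts. If one of them, $z$, lies outside the current tree of $v$, call $z$ the \emph{anchor} of $v$ and add the arrow $v\to z$. The shift at $vz$ is then internal, since otherwise there would be an arrow $z\to v$. If there is no such $z$, then $v$ remains the root of a tree with at least $\kappa+2$ vertices. At the end the arrows still form a forest, and at most $h/(\kappa+2)$ dead vertices have no anchor. We sum over all choices of anchors with these two properties.

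\medskip\noindent\textbf{Step 2: summing over internal moves.}
Fix the skeleton, including the labels, and fix the anchors. We claim that the internal moves contribute at most
\begin{equation}\label{eq:internal}
 K^h\,\Phi\prod_{v\text{ has anchor }z}r_{vz},
 \qquad\text{where }\ \Phi:=\exp\Big(-\frac{\theta}{K}\Big(\sum_v\sqrt{w_v}\Big)^2\Big).
\end{equation}

Consider first the stays in (C2). For one global counter the numbers $\bar p$ add up to at most $2q\theta\omega^2\le1$. For one local counter they add up to at most $K\eta\le1$, by Lemma~\ref{lem:rank} and~\eqref{eq:tail}, since there are at most $K$ ranks. So these stays contribute at most $e^{2h}$.

Consider next the global moves (C1). A global counter can be shifted at most $\kappa$ times, so its moves contribute at most
\[
 4^\kappa\prod(1-p+2p/4)\le4^\kappa e^{-\sum p/2}.
\]
List the vertices as $v_1,\dots,v_h$ in the order in which they are pinned. The vertex $v_j$ is a pinned sender in at least $\theta D_{v_j}/2$ steps for each of the counters of $v_1,\dots,v_j$. So the total contribution is at most $C^h\exp(-\theta\sum_jjw_{v_j}/64)$. By Cauchy--Schwarz, $(\sum_v\sqrt{w_v})^2\le(\sum_j1/j)(\sum_jjw_{v_j})$, and this gives the factor $\Phi$.

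There remain the local moves (C1) and the internal moves (A1). Let $E_u$ be the set of queries whose local step is of type (C1) with tail $u$. Fix the set $\mathcal R\subseteq\bigcup_uE_u$ of queries at which an internal move (A1) is made. The sum over shifts then factorizes over $u$. Until $u$ is first restricted, at most $\kappa+1$ shifts can change $I_u$. The undoubled weights are probabilities, so this phase contributes at most $2^{\kappa+1}$. Afterwards at most $\kappa$ shifts are possible, so the second phase contributes at most
\[
 (20m)^\kappa\prod_e\Big(1-r_e+\frac{r_e}{10m}\Big),
\]
with the product over the queries of $E_u$ in that phase. If we insist on a shift at a given query $e$, the bound for either phase may be multiplied by $r_e$. This accounts for the anchors.

Now discard the factors that precede the first member of $\mathcal R\cap E_u$, and sum over $\mathcal R\cap E_u$. Each member $e$ has weight at most $4mS_e\le4mr_e$, where $S_e$ is the value of $S$ on the labels of $e$. The definition of $r_e$ gives
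\[
 (1+4mS_e)\Big(1-r_e+\frac{r_e}{10m}\Big)\le1-\frac{r_e}2 .
\]
Splitting according to the first member, and telescoping, we bound the sum by
\[
 1+4m\sum_{e\in E_u}r_e\prod_{e'\in E_u\text{ later than }e}(1-r_{e'}/2)\le1+8m.
\]
This proves~\eqref{eq:internal}.

\medskip\noindent\textbf{Step 3: summing over labels.}
Fix the ranks and sum over labels with these ranks. Bound $\bar S$, $\bar W$ and $\bar p$ by Lemma~\ref{lem:rank}, and bound $r$ by $16mS$. Apart from the masses $\mu(y)$, the only factors that still depend on more than the ranks are the factors $S$ along the arrows. We sum them from the leaves of the forest towards the roots. An arrow $v\to z$ gives at most $4\omega a_z/a_v$, and a root $v$ gives at most $16/a_v^2$. Up to a factor $K$ each, we are left with the following weights.
\begin{center}
\begin{tabular}{ll}
\hline
Move & Weight\\
\hline
(A3) & $\omega$, or $\omega^2/(a_ua_v)^2$ for a mean move\\
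(A2), $u$ already pinned & $\omega a_u$, or $\omega^2a_u^2/a_v^2$ for a mean move\\
(A2), $u$ open & $\omega/a_u$, or $\omega^2/a_v^2$ for a mean move\\
(A1), both endpoints open & $\omega/(a_ua_v)$\\
(A1) or a local move pinning $v$, with $z$ already pinned & $\omega a_z/a_v$\\
dead vertex $v$ & $\omega a_z/a_v$ with anchor $z$, or $1$ with none\\
global move pinning $v$ & $\omega^2$\\
\hline
\end{tabular}
\end{center}
A global move that pins $v$ can occur at no more than $h\theta d_v$ steps. Summing over them turns its weight into $h\theta\omega^2d_v$. The same bound covers the seed of the second sum.

\medskip\noindent\textbf{Step 4: two links per vertex.}
Give each vertex $v$ an \emph{entry link} and an \emph{exit link}. A link has one of five kinds. The first three kinds point to a target $z$. Each kind has a kernel, which is a function of the positions of $v$ and $z$ in $V$.
\begin{center}
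\begin{tabular}{lll}
\hline
Kind & Kernel & Value\\
\hline
paired & $\omega\sqrt{d_v/d_z}\ \ind\{vz\text{ is queried}\}$ & $2\eta$\\
single & $\omega^2a_z^2\ \ind\{vz\text{ is among the first $D_z$ queries made at }z\}$ & $w_z$\\
local & $\omega(a_z/a_v)\ \ind\{vz\text{ is queried, with tail }z\}$ & $2\eta$\\
global & $h\theta^2\omega^2d_v$ & $h/\theta$\\
void & $1$ & $2q$\\
\hline
\end{tabular}
\end{center}
The \emph{value} of a link bounds the sum of its kernel over the position of $v$, with the ranks and $D_z$ held fixed. For paired links this is Cauchy--Schwarz, for local links it is~\eqref{eq:tail}, and for global links it follows from~\eqref{eq:param}. Paired links come in pairs that point at each other's vertices, and the product of their two kernels is $\omega^2$. The links are assigned as follows.
\begin{itemize}
\item In (A3) the two entry links are paired. In a mean move, so are the two exit links.
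\item In (A2) with $u$ already pinned, the entry link of $v$ is single with target $u$. If $u$ was open, the entry link of $v$ is instead paired with the exit link of $u$. In either case, after a mean move the exit link of $v$ is single with target $u$.
\item In (A1) with both endpoints open, the two exit links are paired.
\item If (A1) or a local move (C3) pins $v$ and the other endpoint $z$ was already pinned, or if $v$ has anchor $z$, the exit link of $v$ is single with target $z$.
\item If a local move (C2) pins $v$, both its links are local and point to the tail.
\item If a global move (C2) pins $v$, or $v$ is the seed of the second sum, both its links are global. If a global move (C3) pins $v$, its exit link is global.
\item The exit link of a dead vertex with no anchor is void. So is the entry link of the seed of the third sum.
\end{itemize}
There are at most $2h/\kappa$ void links. Call $v$ \emph{ordinary} if its exit link is paired or single. Let $A_v$ be the entry kernel of $v$. Let $B_v$ be its exit kernel, multiplied by $a_v^{-2}$ if $v$ is ordinary. Comparing the two tables, the product of the weights from Step 3 is at most
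\begin{equation}\label{eq:AB}
 K^h\prod_v\sqrt{A_vB_v}.
\end{equation}
This comparison is term by term, except for the $J$ vertices pinned by global moves (C3). Each of these has an excess factor $\sqrt{h\omega^2d_v}$. Their degrees add up to at most $2q\le\omega^{-2}$. So the product of the excess factors is at most $(h/J)^{J/2}\le e^h$.

\medskip\noindent\textbf{Step 5: summing over positions.}
Number the $h$ vertices in any of the $h!$ possible ways. A \emph{pattern} records, in terms of these numbers, the ranks, the numbers $D_v$, the links with their targets and pairings, and the type and alternative of the move behind each link. A pattern and a placement of its vertices in $V$ determine everything that we have not yet summed over, because each pair is queried only once. For a fixed pattern, Cauchy--Schwarz gives
\[
 \sum_{\text{placements}}\prod_v\sqrt{A_vB_v}\le\Big(\sum\prod_vA_v\Big)^{1/2}\Big(\sum\prod_vB_v\Big)^{1/2},
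\]
where on the right we allow all maps $[h]\to V$.

In each of these two sums, every vertex points to at most one other vertex. On a tree component we sum from the leaves to the root and obtain at most the product of the values. A component with a cycle is handled by setting aside the links of two consecutive vertices on the cycle. We sum over all other vertices as before, and finally over the at most $2q$ ordered queried pairs that these two vertices can occupy.

An entry link points to a vertex that stopped being free earlier, except for the pairs made by (A3). Such a pair gives $2q\omega^2\le(2\eta)^2$. So $\sum\prod A_v$ is at most the product of the entry values.

A cycle of exit links consists of ordinary vertices and vertices with local links. There are three cases.
\begin{itemize}
\item \emph{The cycle contains a local link.} Local links point to vertices pinned earlier, so not all links of the cycle are local. Choose consecutive links $y\to z\to v$ with $z\to v$ local and $v$ ordinary. The target of a paired link stops being free in an answer step, so $y\to z$ is local or single. The product of the two kernels and the factor $a_v^{-2}$ is at most $\omega^2$ in the first case and $\omega^3a_z\le4\omega^2$ in the second. Summing over the pair $yz$ gives at most $8\eta^2$ in place of the two values. If $y\to z$ is single, call it \emph{cut}.
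\item \emph{The cycle has no local link, but has a single link $z\to v$.} Then $v$ is ordinary. Bound the exit kernel of $v$ by its value. The kernel of $z\to v$ times $a_v^{-2}$ is at most $\omega^2$. Summing over the pair $zv$ gives $2\eta^2$ in place of $w_v$. Call $z\to v$ \emph{cut}.
\item \emph{All links of the cycle are paired.} If an exit link paired in (A2) lies on such a cycle, its target is pinned strictly later. So the cycle contains an exit link that is paired with another exit link, and it has length two. It gives $2q\omega^2\le(2\eta)^2$.
\end{itemize}
Redefine the value of a cut link to be $4\eta$. Then $\sum\prod B_v$ is at most the product of the exit values. Thus the sum over placements is at most the product of the square roots of all $2h$ values.

\medskip\noindent\textbf{Step 6: summing over patterns.}
There are at most $K^h$ choices for the ranks, the numbers $D_v$, the kinds of links and moves, and the set of cut links. It remains to choose targets and pairings.

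Two paired links, or the two local links of a vertex, require one choice among at most $2h$. Since $\eta\le1/\theta$, each such link contributes at most $\sqrt{Ch/\theta}$, including its share of this choice. A global link contributes $\sqrt{h/\theta}$.

Each component of exit links has at most one cut link, and it lies on the cycle. After the cut links are deleted, the target of each lies in the tree rooted at its source. So, once the other links are known, the cut links are determined by the \emph{set} of their targets. This gives at most $2^h$ choices, and each cut link contributes $\sqrt{4\eta}$.

Let $P\le2h$ be the number of single links that are not cut. Summing over their targets and using the factor $\Phi$ from~\eqref{eq:internal}, we get
\[
 \Phi\cdot\Big(\sum_z\sqrt{w_z}\Big)^P\le\sup_{s\ge0}s^Pe^{-\theta s^2/K}\le(Kh/\theta)^{P/2}.
\]

So every link contributes at most $\sqrt{Kh/\theta}$, with an additional factor $\sqrt{2q\theta}$ if it is void. Since $\kappa\ge16$, we have $(2q\theta)^{1/\kappa}\le L^2$. The total weight of the histories with $h$ vertices is therefore at most
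\[
 \frac1{h!}\Big(\frac{Kh}{\theta}\Big)^h(2q\theta)^{h/\kappa}\le(KL^{-6})^h\le L^{-5h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first work with the parameters~\eqref{eq:param} and bound the two terms in Lemma~\ref{lem:red}. The bounds of Lemma~\ref{lem:count} hold for every sequence of queries, so Lemma~\ref{lem:comp} gives
\[
 \E_0Z^2\le(1+2L^{-5})\,\E_0\rho_{\mathrm{end}}(\varnothing)\le(1+2L^{-5})\,2^{1/m}=1+o(1).
\]

Let $\rho_*$ be the maximum of $\rho_i(\sigma)$ over all steps $i$ and all states $[v,y]$ and $[v,y]^\dagger$. This is a maximum of $2^{o(m)}$ terms, so $\E_0\sqrt{\rho_*}\le2$ by Lemma~\ref{lem:comp}. Define
\[
 \Gamma:=\theta\sum_t\sum_{v\in e_t}\tau(x_v)\ind\{g_v\le\kappa\text{ at time }t^-\}.
\]
By the definition of $U$, Cauchy--Schwarz, and the second bound of Lemma~\ref{lem:count},
\[
 \wt\E_1\Gamma=\E_0\sum_t\sum_{v\in e_t}\E_y\Big[\theta\tau(y)\sqrt{U_{t^-}([v,y])}\Big]
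 \le2\sqrt{2q\theta\omega^2}\,\sqrt{2L^{-5}}\le L^{-2}.
\]
Hence $\wt\p_1(\Gamma>1/L)\le1/L$. For each global counter, the conditional probabilities of an increase add up to at most $\Gamma$. Stop this counter just before their sum exceeds $1/L$. After each increase, a further one then has conditional probability at most $1/L$. So some global counter overflows with probability at most $1/L+2qL^{-\kappa-1}=o(1)$.

For the local counters, the third bound of Lemma~\ref{lem:count} gives
\[
 \sum_v\wt\p_1(c_v=\kappa+1,\ g_v\le\kappa\text{ at the end})
 =\E_0\sum_v\E_y\sqrt{U_{\mathrm{end}}([v,y]^\dagger)}
 \le2\sqrt{2qL^{-5\kappa}}=o(1).
\]
By Lemma~\ref{lem:red}, the risk is at least $1-o(1)$ whenever $q\to\infty$ and $q\,\omega(W)^2\le L^{-26}$.

Finally, let $\omega$ and $\eps$ be as in the statement of the theorem. We may assume that $\eps<1$ and that the budget is at least one query. Take $\kappa>208/\eps$ and $C_\eps=52C_1$. Enlarge the budget to $q=\lfloor\omega^{-2+\eps/2}/\log^{C_\eps}(2N)\rfloor$, which tends to infinity. Since $q\le\omega^{-2}$, for small $\omega$ we have
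\[
 L^{26}\le\omega^{-52/\kappa}m^{26C_1}\le\omega^{-\eps/2}\log^{C_\eps}(2N).
\]
Therefore $q\,\omega(W)^2\le L^{-26}$, as required.
\end{proof}

\end{document}
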